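# Causal inference (C-inf) — *closed* form phase transitions of *reweighted* nuclear norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capponi and Stojnic determined when nuclear norm minimization completes an $n\times n$ matrix of rank $\beta n$ from its first $\eta n$ rows and columns. We determine how far their phase transition (PT) moves when the program is solved $t$ times, with weights learned from earlier solutions. For the log-det heuristic of Fazel, Hindi and Boyd, with zero or small smoothing, the worst case PT after $t$ rounds is exactly

$$\beta_t(\eta)=\frac{\big(\sqrt{t\eta}-\sqrt{1-\eta}\big)_+^2}{t+1}.$$

The case $t=1$ is the Capponi–Stojnic curve, and $\beta_t$ increases to the identifiability limit $\eta$. We prove a matching lower bound: no rule that updates its weights by a spectral function of the last weighted solution can pass $\beta_t$, even if an oracle chooses the functions. For a much larger class of rules, no fixed number of rounds reaches the limit. For $\eta<1/2$ we also find the exact *best* case PT.

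**Index Terms: Causal inference; Matrix completion; Log-det heuristic; Phase transitions; Lower bounds.**

## 1 Introduction

In a panel study, the outcomes that treated units would have had without treatment are never observed. Athey et al. [1] proposed to estimate them by low rank matrix completion. If all treated units start treatment at the same time, the missing entries form one block.

Capponi and Stojnic [5] analyzed nuclear norm minimization for this mask when the row and column spaces are Haar distributed. For $\eta\ge 1/2$ their worst case PT is $\beta=\frac12-\sqrt{\eta-\eta^2}$. They showed in [6] that independent singular vectors double the recoverable rank, and treated approximately low rank matrices in [7].

These curves lie well below the identifiability limit $\beta=\eta$. That limit is attained by the Schur complement formula $X_{22}=X_{21}X_{11}^{+}X_{12}$, which is tailored to the block (see, e.g., [3]). We ask how much of the gap can be closed by the general purpose relaxation itself, which sees the mask only through its constraints.

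The standard way to strengthen the relaxation is to reweight it. For matrices this is the log-det heuristic [8, 15], and for sparse vectors it is reweighted $\ell_1$ minimization [4]. Two-step reweighting provably improves the $\ell_1$ threshold for certain amplitude distributions [12]. For the related reweighted least squares methods, there are results on convergence to stationary points [13] and on rates for the convex problem [14]. We know of no published exact threshold for a given number $t\ge2$ of log-det rounds.

Our results are the following.

1. For every identifiable matrix, each unsmoothed log-det round lowers a certain eigenvalue by exactly one until recovery occurs. This gives the exact number of rounds (Corollary 2).
2. The worst case PT after $t$ rounds is $\beta_t$ (Theorem 2).
3. No recursive reweighting rule passes $\beta_t$. No SVD-based rule passes $\beta_2$ in two rounds, or $\beta_{9^t}$ in $t$ rounds (Theorem 3). Both classes are defined in Section 2.3.
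4. For $\eta<1/2$, an explicit entropy curve bounds the region in which $t$ unsmoothed rounds recover any matrix with the given row and column spaces, and this bound is sharp (Theorem 4).

## 2 Mathematics of reweighted causal inference

### 2.1 Block C-inf

Let $1\le k\le l<n$. Subscripts $1$ and $2$ refer to the first $l$ and the last $n-l$ coordinates. We write $\|\cdot\|_*$ for the nuclear norm, $X^+$ for the pseudo-inverse, and $|X|=(X^TX)^{1/2}$.

The unknown matrix is $X_{sol}=FH^T$, with $F,H\in\mathbb R^{n\times k}$. We observe $Y=M\circ X_{sol}$, where the mask $M$ hides the $(2,2)$ block. **We assume throughout that $F_1$ and $H_1$ have rank $k$.** Block elimination then gives

$$\operatorname{rank}X=k+\operatorname{rank}(X-X_{sol})\quad\text{whenever } M\circ X=Y. \tag{1}$$

Set

$$Q_U=(F_1^TF_1)^{-1}F_2^TF_2,\qquad Q_V=(H_1^TH_1)^{-1}H_2^TH_2,$$

$$q_U=\lambda_{\max}(Q_U),\qquad q_V=\lambda_{\max}(Q_V),\qquad g=(\det Q_U\det Q_V)^{1/(2k)}.$$

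The spectra of $Q_U$ and $Q_V$ depend only on the column and row spaces. They are the spectra of $\Lambda_U^T\Lambda_U$ and $\Lambda_V^T\Lambda_V$ in [5].

### 2.2 The log-det heuristic

A *round* takes weights $A,B\succeq0$ whose ranges contain the ranges of $F$ and $H$, respectively. It factors $A=LL^T$ and $B=RR^T$, with $L,R$ of full column rank, and computes

$$\tilde X=\arg\min\{\|X\|_*:\ M\circ(LXR^T)=Y\}, \tag{2}$$

$$\hat X=L\tilde XR^T,\qquad \hat A=L|\tilde X^T|L^T,\qquad \hat B=R|\tilde X|R^T .$$

The minimizer is unique by Theorem 1 below, so $\hat X,\hat A,\hat B$ do not depend on the choice of $L,R$. The log-det heuristic with smoothing $\delta\ge0$ is

$$A^{(1)}=B^{(1)}=I,\qquad A^{(t+1)}=\hat A^{(t)}+\delta I,\qquad B^{(t+1)}=\hat B^{(t)}+\delta I. \tag{3}$$

Its first round is the program studied in [5]. For $\delta>0$, each round minimizes $\|A^{-1/2}XB^{-1/2}\|_*$ over all completions, and (3) is the algorithm of [8] in the form given in [15]. The scaled form (2), familiar from FOCUSS [9], also makes sense at $\delta=0$.

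### 2.3 Log-det as a special case of SVD-based reweighting

An **SVD-based rule** starts from $A^{(1)}=B^{(1)}=I$ and sets

$$\begin{aligned}
A^{(t+1)}&=\sum_{s\le t}\Big(L^{(s)}\phi_{ts}(|\tilde X^{(s)T}|)L^{(s)T}+\psi_{ts}(|\hat X^{(s)T}|)\Big),\\
B^{(t+1)}&=\sum_{s\le t}\Big(R^{(s)}\phi_{ts}(|\tilde X^{(s)}|)R^{(s)T}+\psi_{ts}(|\hat X^{(s)}|)\Big).
\end{aligned}\tag{4}$$

The functions $\phi_{ts},\psi_{ts}:[0,\infty)\to[0,\infty)$ act on eigenvalues. They are arbitrary and may even depend on $X_{sol}$. We require only that, for each $t$, one of them is positive on $(0,\infty)$. This keeps the next round feasible.

A rule is **recursive** if it uses only $\phi_{tt}$, that is, if it rescales the singular directions of the last weighted solution.

The log-det heuristic with $\delta=0$ is recursive, with $\phi_{tt}(x)=x$. The class (4) also contains log-det with any smoothing schedule, and weights such as $(\hat X\hat X^T+\delta I)^p$. Since $\tilde X^{(1)}=\hat X^{(1)}$, every SVD-based rule is recursive during its first two rounds.

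## 3 Causal inference — rank and log-det equivalence

To the weights of a round we attach four positive definite $k\times k$ matrices and two numbers:

$$\Gamma=F^TA^+F,\quad \Gamma_1=F_1^T(A_{11})^+F_1,\quad \Delta=H^TB^+H,\quad \Delta_1=H_1^T(B_{11})^+H_1,$$

$$q_A=\lambda_{\max}(\Gamma_1^{-1}\Gamma)-1,\qquad q_B=\lambda_{\max}(\Delta_1^{-1}\Delta)-1.$$

In the first round, $q_A=q_U$ and $q_B=q_V$.

**Theorem 1 (one round — general $X$).** *The minimizer in (2) is unique. There are $k\times k$ matrices $S,T\succ0$ such that $\hat A_{11}=F_1SF_1^T$ and $\hat B_{11}=H_1TH_1^T$. With $\mu=\lambda_{\max}(ST)$, the following hold.*

*(a) The ranges of $\hat A,\hat B$ contain those of $F,H$, and $F^T\hat A^+F=T$, $H^T\hat B^+H=S$.*

*(b) $\mu\ge1$, with equality if and only if $\hat X=X_{sol}$.*

*(c) $\mu\le\max(1,\sqrt{q_Aq_B})$.*

*(d) $\Delta-\Delta_1\preceq S\Gamma_1S\preceq\Delta$ and $\Gamma-\Gamma_1\preceq T\Delta_1T\preceq\Gamma$.*

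*Proof.* See Appendix A. ∎

We will use three elementary facts.

First, on positive semidefinite matrices, $\lambda_{\max}(ST)$ is monotone and subadditive in each argument.

Second, for $C\succ0$ and $D,S\succeq0$,

$$DCD\preceq SCS\ \Longrightarrow\ D\preceq S. \tag{5}$$

To see this, multiply by $C^{1/2}$ on both sides and use the monotonicity of the matrix square root.

Third, the refactorization $(F,H)\to(FG,HG^{-T})$ sends $(S,T)$ to $(G^{-1}SG^{-T},G^TTG)$. It leaves $\mu,q_A,q_B$ unchanged.

**Corollary 1 (aligned rounds).** *Suppose that, for some factorization of $X_{sol}$, the matrices $\Gamma,\Gamma_1,\Delta,\Delta_1$ are diagonal and $q_A,q_B$ are attained at the same diagonal position. Then $\mu=\max(1,\sqrt{q_Aq_B})$.*

*Proof.* By (d) and (5),

$$S\succeq\big((\Delta-\Delta_1)\Gamma_1^{-1}\big)^{1/2},\qquad T\succeq\big((\Gamma-\Gamma_1)\Delta_1^{-1}\big)^{1/2}.$$

The product of the right sides is diagonal and has an entry $\sqrt{q_Aq_B}$. Hence $\mu\ge\sqrt{q_Aq_B}$, and (b) and (c) complete the proof. ∎

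The key point is that an unsmoothed log-det round aligns the next round, whatever the matrix.

**Corollary 2 (exact number of rounds).** *Run (3) with $\delta=0$. Let $\mu_t$ be the value of $\mu$ in round $t$, and put $\tau(X_{sol})=\mu_1$. Then*

$$\boxed{\ \mu_{t+1}=\max(1,\mu_t-1),\qquad \hat X^{(t)}=X_{sol}\iff t\ge\tau(X_{sol}).\ }$$

*Proof.* By (a), round $t+1$ is feasible and has

$$\Gamma=T^{(t)},\quad\Gamma_1=(S^{(t)})^{-1},\quad\Delta=S^{(t)},\quad\Delta_1=(T^{(t)})^{-1}.$$

Refactor so that $S^{(t)}=I$ and $T^{(t)}$ is diagonal. All four matrices are then diagonal, and $\Gamma_1^{-1}\Gamma=\Delta_1^{-1}\Delta=T^{(t)}$. Corollary 1 applies with $q_A=q_B=\mu_t-1$ and gives the recursion. The equivalence follows from (b). ∎

**Corollary 3 (worst and best matrices).** *Let $X_{sol}$ range over all matrices with given column and row spaces.*

*(i) The maximum of $\tau$ is $\max(1,\sqrt{q_Uq_V})$.*

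*(ii) One always has $\tau\ge g$. If $g>1$, the infimum of $\tau$ equals $g$.*

*Proof.* The upper bound in (i) is (c). For equality, choose bases with $F_1^TF_1=H_1^TH_1=I$ and with $F_2^TF_2$ and $H_2^TH_2$ diagonal and decreasing. Then apply Corollary 1 to $FH^T$.

Taking determinants in the two lower bounds of (d) gives $\det(ST)^2\ge\det Q_U\det Q_V$, so $\tau\ge g$. Matrices that approach this bound are constructed in Appendix B. ∎

The upper bound tolerates smoothing, with no dependence on the dimension.

**Corollary 4 (positive smoothing).** *Run (3) with $\delta>0$, and put*

$$q=\max(q_U,q_V),\qquad \varepsilon=\frac{(1+q)\delta}{\sigma_k(X_{sol})},\qquad\theta=\varepsilon\sqrt{1+q}+t\varepsilon^2.$$

*If $\theta\le1$ and $q\le t-(t-1)\theta$, then $\hat X^{(t)}=X_{sol}$.*

*Proof.* Let $\sigma=\sigma_k(F_1H_1^T)$. The first block of an orthonormal basis of either space has smallest singular value at least $(1+q)^{-1/2}$. Thus $\sigma\ge\sigma_k(X_{sol})/(1+q)$, and $\delta/\sigma\le\varepsilon$.

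Refactor so that $F_1^TF_1=I$. Then $H_1^TH_1\succeq\sigma^2I$ and $F^TF\preceq(1+q)I$. So (d) gives $T^{(1)}\preceq\sigma^{-1}\sqrt{1+q}\,I$.

By (a) and direct computation, round $s+1$ has

$$\Gamma\preceq T^{(s)},\qquad \Gamma_1^{-1}=S^{(s)}+\delta I,\qquad\Delta_1^{-1}=T^{(s)}+\delta(H_1^TH_1)^{-1}.$$

In particular, (d) gives $T^{(s+1)}\Delta_1T^{(s+1)}\preceq\Gamma\preceq\Delta_1^{-1}$. By (5),

$$T^{(s+1)}\preceq\Delta_1^{-1}\preceq T^{(s)}+\delta\sigma^{-2}I.$$

Hence $\delta T^{(s)}\preceq\theta I$ for $s\le t$. In round $s+1$ we therefore have

$$1+q_A\le\lambda_{\max}\big((S^{(s)}+\delta I)T^{(s)}\big)\le\mu_s+\theta.$$

Transposing the problem gives the same bound for $q_B$. By (c), $\mu_{s+1}\le\max(1,\mu_s-1+\theta)$. Since $\mu_1\le\max(1,q)$ and $\theta\le1$, we obtain

$$\mu_t\le\max\big(1,\,q-(t-1)(1-\theta)\big)=1.$$

Now apply (b). ∎

## 4 Typical worst case and best case analysis

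As in [5], the column space and the row space are now each Haar distributed, with an arbitrary joint law. We let $k/n\to\beta$ and $l/n\to\eta$, where $0<\beta<\eta<1$. The rank assumption of Section 2.1 then holds almost surely for large $n$.

The restriction to $\beta<\eta$ is natural. If $k>l$, the column space contains a vector $u\ne0$ with $u_1=0$. Adding $uv^T$ with $v_1=0$ leaves the data unchanged and does not increase the rank.

### 4.1 Spectral preliminaries

To find the law of the spectrum of $Q_U$, we may take $F$ to be standard Gaussian. We use the following result on Fisher matrices. The limiting spectrum is due to Wachter [16], and the convergence of the edge to Bai and Silverstein [2].

*Let $W,W'$ be independent $k\times k$ sample covariance matrices of $N,N'$ standard Gaussian vectors, with $k/N\to y\in(0,\infty)$ and $k/N'\to y'\in(0,1)$. Then, in probability,*

$$\lambda_{\max}(WW'^{-1})\to\left(\frac{1+\sqrt{y+y'-yy'}}{1-y'}\right)^2.$$

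Take $N=n-l$ and $N'=l$, and multiply by $N/N'$. This shows that $q_U$ converges to

$$q_+=\left(\frac{\sqrt{\eta(1-\eta)}+\sqrt{\beta(1-\beta)}}{\eta-\beta}\right)^2=\cot^2\big(\arcsin\sqrt\eta-\arcsin\sqrt\beta\big). \tag{6}$$

This is the edge $1/x_l-1$ obtained by free probability in [5]. It is strictly increasing in $\beta$. Moreover,

$$\sin\big(\arcsin\sqrt\eta-\operatorname{arccot}\sqrt t\big)=\frac{\sqrt{t\eta}-\sqrt{1-\eta}}{\sqrt{t+1}}.$$

Therefore

$$q_+<t\iff\beta<\beta_t(\eta),\qquad q_+>t\iff\beta>\beta_t(\eta). \tag{7}$$

Next suppose $\eta<1/2$. By Gram–Schmidt, $\det(F_1^TF_1)$ is a product of independent $\chi^2_{l-i}$ variables, $0\le i<k$. The same holds for $F_2$, with $n-l$ in place of $l$. All these degrees of freedom are of order $n$, and $\log\chi^2_N$ has mean $\log N+O(1/N)$ and variance $O(1/N)$. By Chebyshev's inequality, $k^{-1}\log\det Q_U$ converges to

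$$\log\gamma:=\frac1\beta\int_0^\beta\log\frac{1-\eta-x}{\eta-x}\,dx
=\frac1\beta\left[(1-\eta)\,h\Big(\frac\beta{1-\eta}\Big)-\eta\, h\Big(\frac\beta\eta\Big)\right], \tag{8}$$

where $h(x)=-x\log x-(1-x)\log(1-x)$.

**Lemma 1.** *For every joint law of the two spaces, $q_U,q_V\to q_+$ in probability. If $\eta<1/2$, then also $g\to\gamma>1$ in probability.*

*Proof.* The above limits are constants and depend only on the marginal laws. ∎

### 4.2 A hard instance for reweighting rules

Let $X_{sol}$ be an orthogonal projector with $q=q_U>0$, and put $r=\sqrt q$. We show that every SVD-based rule must solve a $2\times2$ problem inside this instance, and then solve that problem explicitly.

#### 4.2.1 Reduction to a plane

We use one plane of the classical decomposition of two subspaces [10]. Choose $F=H$ with orthonormal columns and with $F_1^TF_1$ diagonal. One column $f$ satisfies $\|f_2\|=r\|f_1\|$. Let $\mathcal P$ be the plane with orthonormal basis

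$$e=(f_1,0)/\|f_1\|,\qquad e'=(0,f_2)/\|f_2\|.$$

The other columns of $F$ are orthogonal to $\mathcal P$. Hence $\mathcal P$ is invariant under $X_{sol}$ and under the projector onto the first $l$ coordinates. The reflection $J$ in $\mathcal P$ commutes with both.

Suppose that $A=B$ leaves $\mathcal P$ invariant and is positive definite on it. Choose $L=R$ as a direct sum over $\mathcal P\oplus\mathcal P^\perp$. The maps $X\mapsto X^T$ and $X\mapsto JXJ$ preserve the set of completions and the weighted objective. By uniqueness, $\tilde X$ is symmetric and is a direct sum as well.

The nuclear norm is additive over direct sums. So the part of $\hat X$ on $\mathcal P$ minimizes the weighted norm among the matrices

$$\frac1{1+q}\begin{pmatrix}1&r\\ r&r^2-w\end{pmatrix},\qquad w\in\mathbb R. \tag{9}$$

Recovery requires $w=0$. The terms that this round contributes to (4) agree on the left and on the right, and they leave $\mathcal P$ invariant. If $w\ne0$ in all rounds so far, the next weight is also positive definite on $\mathcal P$. The reduction therefore persists as long as $w\neq0$.

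#### 4.2.2 One round in the plane

Apply the congruence $X\mapsto GXG^T$, with $G=\begin{pmatrix}1&0\\ r&-1\end{pmatrix}$, to both completions and weights. This replaces $L$ by $GL$ and does not change $\tilde X$. The matrix (9) becomes $\operatorname{diag}(1,-w)/(1+q)$.

A positive definite weight is now proportional to

$$\begin{pmatrix}1&c\\ c&c^2+\rho^2\end{pmatrix},\qquad\rho>0.$$

This is the moment matrix of a probability measure with mean $c$ and standard deviation $\rho$. The matrix $(1,x)^T(1,x)$ corresponds to a point mass at $x$, and sums correspond to mixtures. The initial weight $GG^T$ has $(c,\rho)=(r,1)$.

Suppose $c>\rho$, and put $p_\pm=(1,c\pm\rho)^T$. We may take $L$ proportional to $[p_-\ p_+]$. For $w=c^2-\rho^2$ one checks that

$$2\rho\operatorname{diag}(1,-w)=(c+\rho)\,p_-p_-^T-(c-\rho)\,p_+p_+^T. \tag{10}$$

The corresponding $\tilde X$ is a positive multiple of $\operatorname{diag}(c+\rho,-(c-\rho))$. Its sign matrix $\operatorname{diag}(1,-1)$ is a subgradient of the nuclear norm. Changing $w$ moves $\tilde X$ along $(-1,1)^T(-1,1)$, which is orthogonal to that subgradient. Hence (10) gives the minimizer. We have shown:

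> (★) If $c>\rho>0$, the round returns $w=c^2-\rho^2>0$ and fails. Every term $L\phi(|\tilde X|)L^T$ is a nonnegative combination of point masses at $c-\rho$ and $c+\rho$.

**Lemma 2.** *Let $X_{sol}$ be an orthogonal projector with $q=q_U$. In each of the following cases, none of the first $t$ rounds returns $X_{sol}$.*

*(i) The rule is recursive and $q>t$.*

*(ii) The rule is SVD-based and $q\ge9^t$.*

*(iii) The rule is (3), with $|q-q_0|\le\delta_0$ and $0\le\delta\le\delta_0$. Here $q_0>t$ is arbitrary, and $\delta_0>0$ depends only on $q_0$ and $t$.*

*Proof.* (i) By (★), the next weight has mean $c'>0$ and standard deviation $\rho'>0$ satisfying $(c'-c)^2+\rho'^2=\rho^2$. Seen from the origin, this circle subtends a half-angle whose sine is $\rho/c$. Hence $\rho'^2/(c'^2+\rho'^2)\le\rho^2/c^2$, that is,

$$(c'/\rho')^2\ge(c/\rho)^2-1.$$

By induction, round $s\le t$ has $(c/\rho)^2\ge q-s+1>1$, and so it fails.

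(ii) Let $s\le t$ and $d=3^{s-1}$, so that $1\le d\le r/3$. We prove by induction that the weights of rounds $1,\dots,s$ satisfy

$$(c-r)^2+\rho^2\le d^2. \tag{11}$$

This holds for $s=1$. Given (11), the points $c\pm\rho$ lie within $\sqrt2d$ of $r$. In particular $c>\rho$, so these rounds fail and (★) describes their $\phi$-terms.

A $\psi$-term is a nonnegative combination of the eigenprojectors of (9). An eigenvector $(1,z)^T$ corresponds to a point mass at $r-z$, and it satisfies $rz^2+(1+w-r^2)z-r=0$. Since $w-r^2=2r(c-r)+(c-r)^2-\rho^2$,

$$|z|-\frac1{|z|}\le\frac{|1+w-r^2|}{r}\le\frac{2rd+d^2+1}{r}\le\frac{8d}3.$$

This forces $|z|\le3d$. The next weight is thus a mixture of point masses within $3d$ of $r$, which gives (11) for $s+1$.

(iii) On the plane, $\hat A$ is the right side of (10) with the minus sign between its terms changed to a plus, divided by $2\rho(1+q)$. So the next weight $\hat A+\delta GG^T$ depends continuously on $(c,\rho,q,\delta)$ on the open set $c>\rho>0$. By the proof of (i), the first $t$ weights lie in this set when $(q,\delta)=(q_0,0)$. They remain in it for nearby values of $(q,\delta)$. ∎

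### 4.3 Worst case phase transitions

**Theorem 2 (log-det phase transition — typical worst case).** *Fix an integer $t\ge1$ and let*

$$\boxed{\ \beta_t(\eta)=\frac{\big(\sqrt{t\eta}-\sqrt{1-\eta}\big)_+^2}{t+1}.\ }$$

*If $\beta\ne\beta_t(\eta)$, there is $\delta_0=\delta_0(t,\beta,\eta)>0$ such that the following hold for (3), with probability tending to one.*

*(i) If $\beta<\beta_t(\eta)$, then $\hat X^{(t)}=X_{sol}$ for every $X_{sol}$ with the given column and row spaces and every $0\le\delta\le\delta_0\sigma_k(X_{sol})$.*

*(ii) If $\beta>\beta_t(\eta)$ and $X_{sol}$ is a Haar distributed orthogonal projector, then the first $t$ rounds all fail for every $0\le\delta\le\delta_0$.*

*Proof.* In case (i), use (7) to choose $\bar q$ with $q_+<\bar q<t$. By Lemma 1, $\max(q_U,q_V)\le\bar q$ with probability tending to one. Corollaries 2 and 3 settle $\delta=0$. Corollary 4 settles $\delta>0$, once $\delta_0$ is small enough that $\theta\le(t-\bar q)/t$.

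In case (ii), (7) gives $q_+>t$. Apply Lemma 1 and Lemma 2(iii) with $q_0=q_+$. ∎

For $\eta\ge1/2$ we have $\beta_1=\frac12-\sqrt{\eta-\eta^2}$, the curve of [5]. For $\eta\le1/2$ we have $\beta_1=0$, whereas $\beta_t>0$ as soon as $\eta>1/(t+1)$. To express the PT through the observed fraction $\alpha$ of entries, substitute $\eta=1-\sqrt{1-\alpha}$.

**Theorem 3 (limits of reweighting — typical worst case).** *Let $X_{sol}$ be a Haar distributed orthogonal projector. The following hold with probability tending to one.*

*(i) If $\beta>\beta_t(\eta)$, no recursive rule recovers $X_{sol}$ within $t$ rounds.*

*(ii) If $\beta>\beta_2(\eta)$, no SVD-based rule recovers it within two rounds.*

*(iii) If $\beta>\beta_{9^t}(\eta)$, no SVD-based rule recovers it within $t$ rounds.*

*Proof.* Combine (7) with Lemmas 1 and 2. For (ii), recall that the first two rounds of any SVD-based rule are recursive. ∎

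By Theorem 2, parts (i) and (ii) are sharp. Formula (6) also gives the cost of approaching the identifiability limit. For fixed $\eta$ and $\beta\uparrow\eta$, the optimal worst case number of rounds for a recursive rule is

$$(4+o(1))\,\frac{\eta(1-\eta)}{(\eta-\beta)^2},$$

and the log-det heuristic attains it. Every SVD-based rule needs at least $\log_3\frac1{\eta-\beta}-O(1)$ rounds.

### 4.4 Best case phase transitions

Favorable matrices can be recovered beyond $\beta_t$. When $\eta<1/2$ we can say exactly how far beyond.

**Theorem 4 (log-det phase transition — typical best case).** *Let $\eta<1/2$, run (3) with $\delta=0$, and set*

$$\boxed{\ \xi_t(\beta,\eta)=(1-\eta)\,h\Big(\frac\beta{1-\eta}\Big)-\eta\,h\Big(\frac\beta\eta\Big)-\beta\log t.\ }$$

*The following hold with probability tending to one. If $\xi_t>0$, no matrix with the given column and row spaces is recovered within $t$ rounds. If $\xi_t<0$, some such matrix is.*

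*Proof.* By (8), $\xi_t=\beta\log(\gamma/t)$. Apply Lemma 1, Corollary 3(ii) and Corollary 2. ∎

In particular, $\gamma>(1-\eta)/\eta$. So when $\eta<1/(t+1)$, no choice of singular values and no coupling of the two spaces lets $t$ rounds succeed.

### 4.5 Numerical values

The table evaluates the formula for $\beta_t(\eta)$. No simulation is involved.

| $\eta$ | $t=1$ | $t=2$ | $t=3$ | $t=5$ | $t=10$ | $t\to\infty$ |
|---|---|---|---|---|---|---|
| 0.4 | 0 | 0.005 | 0.026 | 0.068 | 0.137 | 0.4 |
| 0.6 | 0.010 | 0.071 | 0.126 | 0.202 | 0.300 | 0.6 |
| 0.8 | 0.100 | 0.223 | 0.304 | 0.402 | 0.515 | 0.8 |

At $\eta=0.6$, one extra round multiplies the recoverable rank by about seven.

Corollary 2 can be checked by hand on $X_{sol}=\begin{pmatrix}1&2\\2&4\end{pmatrix}$, for which $\tau=4$. By (10), the successive estimates of the hidden entry are $1$, $5/2$ and $7/2$, and the fourth round returns $4$.

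## 5 Conclusion

The PT of [5] is the first member of an explicit family of curves that converges to the identifiability limit. In the worst case, each log-det round subtracts one from the spectral edge that governs recovery, and no recursive rule subtracts more.

Three questions remain open. For general SVD-based rules and $t\ge3$, our bounds place the best worst case threshold only between $\beta_t$ and $\beta_{9^t}$. For independent singular vectors with a prescribed spectrum, we have bounds but no exact curve. Finally, the proofs use a single missing block and noiseless data, so they do not cover staggered adoption or noisy panels.

## References

1. S. Athey, M. Bayati, N. Doudchenko, G. Imbens, and K. Khosravi. Matrix completion methods for causal panel data models. *J. Amer. Statist. Assoc.*, 116, 2021.
2. Z. D. Bai and J. W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.*, 26, 1998.
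3. T. Cai, T. T. Cai, and A. Zhang. Structured matrix completion with applications to genomic data integration. *J. Amer. Statist. Assoc.*, 111, 2016.
4. E. J. Candès, M. B. Wakin, and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.*, 14, 2008.
5. A. Capponi and M. Stojnic. Causal inference (C-inf) — closed form worst case typical phase transitions. arXiv:2301.00793.
6. A. Capponi and M. Stojnic. Causal inference (C-inf) — asymmetric scenario of typical phase transitions. arXiv:2301.00801.
7. A. Capponi and M. Stojnic. Exact error in matrix completion: approximately low-rank structures and missing blocks. arXiv:2401.00578.
8. M. Fazel, H. Hindi, and S. P. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *Proc. American Control Conference*, 2003.
9. I. F. Gorodnitsky and B. D. Rao. Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm. *IEEE Trans. Signal Process.*, 45, 1997.
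10. P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.*, 144, 1969.
11. Y. Jiang, W. W. Hager, and J. Li. The geometric mean decomposition. *Linear Algebra Appl.*, 396, 2005.
12. M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. *IEEE Trans. Inform. Theory*, 61, 2015.
13. S. Krämer. Asymptotic log-det rank minimization via (alternating) iteratively reweighted least squares. arXiv:2106.14644.
14. C. Kümmerle, T. Masak, and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.
15. K. Mohan and M. Fazel. Reweighted nuclear norm minimization with application to system identification. *Proc. American Control Conference*, 2010.
16. K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 8, 1980.

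## Appendix A. Proof of Theorem 1

**Removing the weights.** Multiply $L$ on the right by an orthogonal matrix so that its first $l$ rows are $[L_{11}\ 0]$, with $L_{11}$ of full column rank. Do the same for $R$. Write $F=L\tilde F$ and $H=R\tilde H$.

Since $L,R,L_{11},R_{11}$ are injective, the constraint in (2) says exactly that $\tilde X$ agrees with $\tilde F\tilde H^T$ in its first block row and first block column. Also $F_1=L_{11}\tilde F_1$ and $\hat A_{11}=L_{11}|\tilde X^T|_{11}L_{11}^T$.

Every injective $K$ satisfies $K^T(KK^T)^+K=I$. Hence $\Gamma=\tilde F^T\tilde F$ and $\Gamma_1=\tilde F_1^T\tilde F_1$. For the same reason, $F^T\hat A^+F=\tilde F^T|\tilde X^T|^+\tilde F$ whenever the range of $\tilde F$ lies in that of $\tilde X$. The corresponding identities hold on the right.

It therefore suffices to treat identity weights, provided we allow rectangular matrices and an empty missing block. From now on,

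$$\hat A=|\hat X^T|,\quad\hat B=|\hat X|,\quad q_A=\max_{x\ne0}\frac{\|F_2x\|^2}{\|F_1x\|^2},\quad q_B=\max_{y\ne0}\frac{\|H_2y\|^2}{\|H_1y\|^2}.$$

**The certificate and uniqueness.** A minimizer $\hat X$ exists by coercivity. Optimality gives a matrix $Z$ with

$$\|Z\|\le1,\qquad Z_{22}=0,\qquad\langle Z,\hat X\rangle=\|\hat X\|_*.$$

Such a $Z$ maps each right singular vector of $\hat X$ with nonzero singular value to the corresponding left one, and $Z^T$ maps it back. So $Z$ and $Z^T$ restrict to mutually inverse isometries between the row space and the column space of $\hat X$, and

$$\hat A=Z\hat X^T=\hat XZ^T,\qquad\hat B=Z^T\hat X,\qquad\hat X=\hat AZ. \tag{12}$$

Any other minimizer $X'$ has $\langle Z,X'\rangle=\langle Z,\hat X\rangle$, so it satisfies (12) with the same $Z$. Put $W=\hat X-X'$. The matrix $WZ^T$ is symmetric, its first block row vanishes, and its $(2,2)$ block is $W_{22}Z_{22}^T=0$. Hence $WZ^T=0$, and $W=WZ^TZ=0$.

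**The matrices $S$ and $T$.** The first block row of $\hat X$ is $F_1H^T$. By (12), the first block column of $\hat A$ is $ZHF_1^T$. So the positive semidefinite matrix $\hat A_{11}$ has its range inside that of $F_1$, and it equals $F_1SF_1^T$ for some $S\succeq0$.

Since $\hat A\succeq0$, the rank of $\hat A_{11}$ equals the rank of the first block row of $\hat A$. This is at least $k$, because $\hat X=\hat AZ$. Thus $S\succ0$. The same argument on the right gives $T\succ0$, and

$$(ZH)_1=F_1S,\qquad (Z^TF)_1=H_1T. \tag{13}$$

**Part (a).** Let $\Psi$ have blocks $\Psi_1=H_1(H_1^TH_1)^{-1}$ and $\Psi_2=0$. Then $F=\hat X\Psi$, which proves the range inclusion. Moreover,

$$F^T\hat A^+F=\Psi^T\hat X^T\hat A^+\hat X\Psi=\Psi^T\hat B\Psi=T.$$

The statements for $H$ follow by transposition.

**Part (b).** By (a), $(\hat A^+)^{1/2}FT^{-1}F^T(\hat A^+)^{1/2}$ is an orthogonal projector onto a $k$-dimensional subspace of the range of $\hat A$. Consequently,

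$$E:=\hat A-FT^{-1}F^T\succeq0,\qquad\operatorname{rank}E=\operatorname{rank}\hat X-k.$$

By (1), $E=0$ if and only if $\hat X=X_{sol}$.

Next, $E_{11}=F_1(S-T^{-1})F_1^T$. So every eigenvalue of $ST$ is at least one, and $\mu=1$ if and only if $E_{11}=0$. It remains to show that $E_{11}=0$ implies $E=0$.

If $E_{11}=0$, then $S=T^{-1}$, and the first block column of $E\succeq0$ vanishes. This gives $ZH=FS$. Therefore

$$\operatorname{tr}E=\operatorname{tr}(Z\hat X^T)-\operatorname{tr}(ZHF^T)=\langle Z,\hat X-X_{sol}\rangle=0,$$

and $E=0$.

**Part (c).** Suppose $\mu>1$, and let $STx=\mu x$ with $x\ne0$. Put

$$u=Fx,\qquad v=HTx,\qquad a=Zv-\mu u,\qquad b=Z^Tu-v.$$

By (13), $a_1=0$ and $b_1=0$. By (a), the vectors $u,a$ lie in the column space of $\hat X$, and $v,b$ lie in its row space. Hence

$$Zb=(1-\mu)u-a,\qquad Z^Ta=(1-\mu)v-\mu b,$$

with $\|Zb\|=\|b\|$ and $\|Z^Ta\|=\|a\|$.

Since $Z_{22}=0$, both $Zb$ and $Z^Ta$ have zero second block. Comparing the blocks of the two identities gives

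$$\|b\|=(\mu-1)\|u_1\|,\qquad\|a\|=(\mu-1)\|u_2\|,$$

$$\|a\|=(\mu-1)\|v_1\|,\qquad\mu\|b\|=(\mu-1)\|v_2\|.$$

Thus $\|u_2\|=\|v_1\|$ and $\|v_2\|=\mu\|u_1\|$. As $u_1$ and $v_1$ are nonzero,

$$\mu=\frac{\|u_2\|}{\|u_1\|}\cdot\frac{\|v_2\|}{\|v_1\|}\le\sqrt{q_Aq_B}.$$

**Part (d).** By (13), $S\Gamma_1S=(ZH)_1^T(ZH)_1\preceq H^TH=\Delta$.

The $(1,2)$ block of $\hat X=\hat AZ$ reads $F_1H_2^T=F_1SF_1^TZ_{12}$. Hence $H_2=Z_{12}^TF_1S$, and

$$\Delta-\Delta_1=H_2^TH_2\preceq S\Gamma_1S.$$

The bounds for $T$ follow by transposition. ∎

## Appendix B. The construction for Corollary 3(ii)

Assume $g>1$, so that $F_2$ and $H_2$ have rank $k$. Choose bases with $F_1^TF_1=H_1^TH_1=I$.

We use the geometric mean decomposition [11]: *every invertible real square matrix equals $OKO'$, where $O,O'$ are orthogonal and $K$ is upper triangular with every diagonal entry equal to the geometric mean of the singular values.* After multiplying $F$ and $H$ on the right by orthogonal matrices, we may thus assume

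$$F_2^TF_2=K_U^TK_U,\qquad H_2^TH_2=K_V^TK_V.$$

Here $K_U,K_V$ are upper triangular, with constant positive diagonals $g_U,g_V$ satisfying $g_Ug_V=g$.

For $\epsilon>0$, let $D=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{k-1})$ and $X_{sol}=FDH^T$. Take polar decompositions $F_2D=O_UC_U$ and $H_2D=O_VC_V$, where $O_U,O_V$ have orthonormal columns and $C_U,C_V\succ0$. We claim that, as $\epsilon\to0$,

$$N_U:=D^{-1/2}C_UD^{-1/2}\to g_UI,\qquad N_V:=D^{-1/2}C_VD^{-1/2}\to g_VI. \tag{14}$$

Indeed, $P=C_UD^{-1}$ satisfies $P^TP=K_U^TK_U$, so it stays bounded. Its diagonal is positive, and the symmetry of $C_U$ gives $P_{ij}=\epsilon^{i-j}P_{ji}$. Every limit point of $P$ is therefore upper triangular with nonnegative diagonal. Uniqueness of the Cholesky factor gives $P\to K_U$.

The matrix $N_U$ is symmetric and similar to $P$, so all its eigenvalues tend to $g_U$. The same argument applies to $N_V$. This proves (14).

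Let $\mathcal F=\operatorname{diag}(F_1,O_U)$ and $\mathcal H=\operatorname{diag}(H_1,O_V)$. Both have orthonormal columns. Define

$$X=\mathcal F\begin{pmatrix}D&C_V\\ C_U&D\end{pmatrix}\mathcal H^T,\qquad Z=\mathcal F\begin{pmatrix}0&I\\ I&0\end{pmatrix}\mathcal H^T.$$

Then $M\circ X=Y$, $\|Z\|=1$, $Z_{22}=0$ and $X=XZ^TZ$. Also,

$$XZ^T=\mathcal F\begin{pmatrix}C_V&D\\ D&C_U\end{pmatrix}\mathcal F^T.$$

The middle matrix is congruent to $\begin{pmatrix}N_V&I\\ I&N_U\end{pmatrix}$. By (14) and $g_Ug_V>1$, it is positive definite for small $\epsilon$. Thus $\langle Z,X\rangle=\|X\|_*$, and $X$ is the output of the first round.

By (12), $\hat A_{11}=F_1C_VF_1^T$ and $\hat B_{11}=H_1C_UH_1^T$. Relative to the factors $FD^{1/2}$ and $HD^{1/2}$, this means $S=N_V$ and $T=N_U$. Hence

$$\tau(X_{sol})=\lambda_{\max}(N_VN_U)\longrightarrow g\qquad\text{as }\epsilon\to0.\qquad∎$$
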